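# Bare simulation of spectral Bregman matrix divergences, and the total positivity of convolution powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained minimization of Bregman divergences between matrices occurs in statistics, machine learning and quantum information. The narrow-sense bare simulation method of Broniatowski and Stummer solves such a problem by counting hits, provided that a multiple of the divergence is a Cramér transform. We determine all spectral Bregman divergences with this property, on real symmetric and on complex Hermitian $N\times N$ matrices. The answer is the same for every $N\ge2$: a multiple of the scalar generator must be the Cramér transform of a log-concave density. The multiplier can be taken linear in $N$, and in general no smaller.

The classification rests on a theorem of independent interest. There is an absolute constant $C$ such that the $m$-fold convolution of *every* log-concave density is a Pólya frequency function of order $\lfloor m/C\rfloor$. Equivalently, if $L$ is the Laplace transform of the density, then $\det L(Z)^m$ is the Laplace transform of a random Hermitian $N\times N$ matrix whenever $m\ge CN$. The von Neumann divergence fails the criterion, but a different, Gaussian scheme minimizes it in its second argument.

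## I. Introduction

In [1], [2], Broniatowski & Stummer compute a constrained minimum $\inf\{D(Q,P):Q\in\Omega\}$ from the frequency with which a simulated random vector falls into $\Omega$. In its *narrow sense*, this *bare simulation* (BS) method covers many $\varphi$-divergences [1] and separable, possibly scaled, Bregman distances [2, Theorem 16]. The set $\Omega$ need not be convex or connected.

The method has three steps. First, the generator $\varphi$ is written as the Cramér transform of a light-tailed law [2, Condition 5]. Second, independent weights with this law are tilted so that their averages converge to $P$. Third, the minimum is read off as the exponential decay rate of the hit probability. It is the independence of the coordinates that produces the sum in a separable distance.

This product structure is absent for the *spectral Bregman matrix divergences*

$$D_\varphi(Q,P)=\operatorname{Tr}\big[\varphi(Q)-\varphi(P)-\varphi'(P)(Q-P)\big],\tag{1}$$

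which include the squared Frobenius distance, the log-determinant divergence and the von Neumann divergence (cf. Dhillon & Tropp [3], Kulis et al. [4]). In [2, Remark 21], matrices are reached in two ways. One compares ordered spectra, which in general differs from (1) when $Q$ and $P$ do not commute. The other vectorizes the matrices, and then handles (1) by reweighting each simulated point [2, Theorem 22].

The main goal of this paper is to decide when the first step can be carried out for (1) itself. In view of Banerjee et al. [5], this also decides which of the divergences (1) belong to an exponential family of random matrices. The closest earlier results are the following.

- *Wishart laws.* On complex Hermitian matrices, $\det(I-Z)^{-c}$ with $c>0$ is the Laplace transform of a probability law if and only if $c$ is an integer or $c>N-1$ (Gindikin [6]).

- *All dimensions at once.* Pickrell [7] and Olshanski & Vershik [8] found the Laplace transforms $L$ for which $\det L(Z)$ is a Laplace transform for every $N$. They correspond to the Pólya frequency functions of infinite order of Schoenberg [9], which are built from Gaussian and exponential laws only.

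- *Fixed dimension.* Pólya frequency functions of order $N$ generate random $N\times N$ matrices (Kuijlaars & Román [10], Förster et al. [11]). Order two means log-concavity, but higher finite orders are hard to verify. Convolution preserves the order (Karlin [12]). Exact orders are known for special families, such as pointwise powers of particular kernels (see Khare [13]).

- *Improvement under convolution.* Odlyzko & Richmond [14] proved that high convolution powers of suitable finitely supported lattice laws are log-concave. Katkova [15] used saddle points to obtain total positivity of any fixed order for certain sequences attached to the Riemann $\xi$-function. We know of no earlier result giving an order that grows with the number of factors for general log-concave densities.

The goals of this paper are:

- **(G1)** to prove that convolution raises the order of total positivity of every log-concave density at a linear rate, with an absolute constant;
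- **(G2)** to deduce the complete list of divergences (1) that can be BS-minimized with i.i.d. matrix weights, with the optimal dependence on $N$;
- **(G3)** to give a narrow-sense scheme for the von Neumann divergence, which is not on that list.

Section II formulates the problem, and Section III achieves (G1). Sections IV and V deal with (G2), and Section VI with (G3). All proofs are in Appendix A.

## II. The representability problem for matrices

For $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $\mathbb H_N^{\mathbb F}$ be the space of self-adjoint $N\times N$ matrices over $\mathbb F$, with inner product $\operatorname{Tr}(XZ)$. Functions of matrices are defined through the spectrum, and $\Pi$ denotes probability.

The *cumulant function* of a random matrix $W$ is $Z\mapsto\log\mathbb E\,e^{\operatorname{Tr}ZW}$, and its Fenchel–Legendre conjugate is the *Cramér transform*. We call $W$ *light-tailed* if the cumulant function is finite near $0$. *Tilting by $T$* multiplies the law by a normalized factor $e^{\operatorname{Tr}TW}$. For a light-tailed law on $\mathbb R$ we write $L$ for the Laplace transform, $\Lambda=\log L$, and $\Theta$ for the interior of $\{L<\infty\}$.

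**Definition 1.** A *generator* is a lower semicontinuous convex function $\varphi:\mathbb R\to[0,\infty]$ which is finite near $1$ and vanishes only at $1$. The interior of its effective domain is denoted by $]a,b[$. A *reference matrix* is a $P\in\mathbb H_N^{\mathbb F}$ whose eigenvalues are points of $]a,b[$ at which $\varphi$ is differentiable.

The conjugate $\varphi^*$ of a generator is finite near $0$, and $\varphi^*(0)=0$. By Lewis [16],

$$(\operatorname{Tr}\varphi)^*(Z)=\operatorname{Tr}\varphi^*(Z),\qquad Z\in\mathbb H_N^{\mathbb F}.\tag{2}$$

**Condition 2.** For some *multiplier* $c>0$, the function $c\cdot D_\varphi(\cdot,P)$ is the Cramér transform of a light-tailed random element of $\mathbb H_N^{\mathbb F}$.

**Remark 3.** By Cramér's theorem [17, Corollary 6.1.6] and the uniqueness of rate functions, Condition 2 holds exactly when $c\cdot D_\varphi(\cdot,P)$ is the large deviation rate of the averages of light-tailed i.i.d. matrix weights. The multiplier only rescales the minimum. For $N=1$ and $P=1$ one recovers the condition of [2].

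**Problem 4.** Find all $(\varphi,N,\mathbb F,P)$ satisfying Condition 2, and find how fast the multiplier must grow with $N$.

## III. Total positivity and matrix lifts of convolutions

**Definition 5.** (a) A probability density $g$ is a *Pólya frequency function of order $N$* (in short, $PF_N$) if $\det[g(x_j-y_l)]_{j,l=1}^k\ge0$ for all $k\le N$, $x_1<\dots<x_k$ and $y_1<\dots<y_k$.

(b) A real or complex *$N$-lift* of a light-tailed law $\zeta$ is a random element $W$ of $\mathbb H_N^{\mathbb R}$, respectively $\mathbb H_N^{\mathbb C}$, such that

$$\mathbb E\,e^{\operatorname{Tr}ZW}=\det L(Z)\qquad\text{for all }Z\text{ near }0.\tag{3}$$

(c) $\mathcal C$ is the class of non-degenerate light-tailed laws which have a real $2$-lift.

By the uniqueness of Laplace transforms, (3) says that the law of $W$ is invariant under orthogonal (respectively unitary) conjugation and that the diagonal entries are i.i.d. with law $\zeta$. Diagonalizing $Z$ then shows that (3) holds for all $Z$, with values in $]0,\infty]$.

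Principal corners of lifts are lifts, and the real part of a complex lift is a real lift. The class $\mathcal C$ is closed under invertible affine maps and under tilting by $\theta\in\Theta$ (tilt the lift by $\theta I$).

The next statement is essentially known (cf. [10], [11]). We prove it in the form needed here.

**Proposition 6.** (a) Every law with a log-concave density belongs to $\mathcal C$.

(b) A light-tailed law with a $PF_N$ density has a complex $N$-lift. Conversely, if a law with a continuous density has a complex $N$-lift, then the density is $PF_N$.

With $\Delta(x):=\prod_{i<j}(x_j-x_i)$, the central result is the following.

**Theorem 7.** There is an absolute constant $C$ with the following property. Let $\zeta_1,\dots,\zeta_m\in\mathcal C$ have cumulant functions $\Lambda_i$, and suppose that

$$\nu(\theta):=\frac{\sum_{i}\Lambda_i''(\theta)}{\max_i\Lambda_i''(\theta)}\ \ge\ CN\qquad\text{for all }\theta\in\bigcap_i\Theta_i.\tag{4}$$

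Then $\zeta_1*\dots*\zeta_m$ has a $PF_N$ density $g$ of class $C^{2N}$. It also has the complex $N$-lift $U\operatorname{diag}(x)U^*$, where $U$ is Haar unitary and $x\in\mathbb R^N$ is independent of $U$ with probability density

$$\frac{\Delta(x)}{1!\,2!\cdots N!}\,\det\big[(-1)^{l-1}g^{(l-1)}(x_j)\big]_{j,l=1}^N .\tag{5}$$

In particular, **for every log-concave density $f$ and all integers $m\ge CN$, the convolution power $f^{*m}$ is $PF_N$, and $\det L(Z)^m$ is the Laplace transform of a probability law on $\mathbb H_N^{\mathbb C}$**, where $L$ is the Laplace transform of $f$.

**Remark 8.** (a) For equal factors, $\nu(\theta)=m$. No smoothness, symmetry or support assumption is made on $f$, and the conclusion holds on the whole line.

(b) By [12, Chapter 5], convolution with $f^{*m}$ therefore cannot increase the number of sign changes of a bounded function having fewer than $\lfloor m/C\rfloor$ of them.

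Theorem 7 is derived from two propositions. Given constants $r_0,\alpha>0$ and $M\ge1$, call a continuous function $w:\mathbb R\to\mathbb C$ *$\nu$-regular* if $w(-u)=\overline{w(u)}$ and

- **(R1)** $w(z)=\exp\{\nu(-z^2/2+E(z))\}$ on $]-r_0,r_0[$, where $E$ is holomorphic on the disc $|z|<r_0$ and satisfies $|E(z)|\le M|z|^3$ there;
- **(R2)** $|w(u)|\le(1+u^2)^{-\alpha\nu}$ for all real $u$.

**Proposition 9.** There are absolute positive constants $\delta,B,r_0,M,\alpha$ such that every $\zeta\in\mathcal C$ with mean $0$ and variance $1$ satisfies $\int e^{\delta|x|}d\zeta\le B$ and has a $1$-regular characteristic function.

**Proposition 10.** There is $C_0=C_0(r_0,M,\alpha)$ such that, for every $k\in\mathbb N$, every $\nu\ge C_0k$ and every $\nu$-regular $w$,

$$I_k(w):=\int_{\mathbb R^k}\Delta(u)^2\prod_{j=1}^k w(u_j)\,du\ >\ 0 .$$

The difficulty is cancellation. Heuristically, the phase of the integrand fluctuates by about $(k^3/\nu)^{1/2}$, so an estimate on the real axis would need $\nu$ of order $k^3$. We move the integration to a curve on which the linear part of the phase vanishes exactly.

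Such contours go back to the $S$-curves of Gonchar & Rakhmanov [18]; see Guionnet et al. [19] for asymptotics of matrix integrals with complex polynomial potentials. Here the curve is obtained for finite $k$ by a fixed-point argument, which makes the estimate uniform in $w$. The remaining phase is controlled by a variance bound of the kind used by Pastur & Shcherbina [20].

## IV. Narrow-sense bare-simulation minimization of spectral Bregman divergences

We can now answer the first part of Problem 4.

**Theorem 11.** For a generator $\varphi$ the following are equivalent:

1. Condition 2 holds for some $N\ge2$, some $\mathbb F$ and some reference matrix $P$.
2. For some $c_0>0$, the function $c_0\varphi$ is the Cramér transform of a log-concave probability density on $\mathbb R$.
3. Condition 2 holds for all $N$, both fields $\mathbb F$ and all reference matrices $P$.

In that case $c=m\,c_0$ is an admissible multiplier for every integer $m\ge CN$.

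Thus real $2\times2$ matrices decide the question in all dimensions. The weights are explicit: take the lift (5) of the $m$-fold convolution of the density in item 2, divide it by $m$, take the real part if $\mathbb F=\mathbb R$, and tilt by $c\,\varphi'(P)$.

**Corollary 12.** Let $\varphi$ satisfy the conditions of Theorem 11.

(a) Let $W_1,W_2,\dots$ be i.i.d. copies of these weights. For every Borel set $\Omega\subset\mathbb H_N^{\mathbb F}$ with $cl(\Omega)=cl(int(\Omega))$,

$$\inf_{Q\in\Omega}D_\varphi(Q,P)=-\lim_{n\to\infty}\frac1{c\,n}\log\Pi\Big[\frac1n\sum_{i=1}^nW_i\in\Omega\Big].$$

(b) On $]a,b[$ the generator is smooth, $\varphi''>0$, and $|\varphi'''|/(\varphi'')^{3/2}$ is bounded.

**Example 13.** For the power generators of [2] one has $\varphi''(t)=t^{\gamma-2}$ on $]0,\infty[$, so the ratio in (b) equals $|\gamma-2|\,t^{-\gamma/2}$. Only $\gamma=0$ and $\gamma=2$ survive. Table 1 lists further cases. There, $G$ and $G'$ are independent standard complex Gaussian column vectors, and each negative entry follows from Corollary 12(b).

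| Generator | Condition 2 for $N\ge2$ | Untilted weights, or obstruction |
|---|---|---|
| $(t-1)^2/2$ (Frobenius) | yes | Gaussian matrix |
| $t-1-\log t$ (log-determinant) | yes | $GG^*$ |
| generalized Laplace generator of [2] | yes | $I+\text{const}\cdot(GG^*-G'G'^*)$ |
| $\varphi^*(z)=z+\log(\sinh z/z)$ (uniform law on $[0,2]$) | yes | (5), with $g$ a B-spline |
| $t\log t-t+1$ (von Neumann) | no | ratio unbounded at $0$ |
| Jensen–Shannon and two-point generators of [2] | no | ratio unbounded at $a$ |
| exponential generator of [2] | no | ratio unbounded at one infinite end |

*Table 1. Some generators and their matrix representability.*

## V. Dependence on the dimension

Fix $\mathbb F$, and let $c_N$ be the infimum of the admissible multipliers in dimension $N$. It does not depend on $P$, as the proof of Theorem 11 shows. Let $\operatorname{ord}(g)$ be the supremum of the $N$ for which $g$ is $PF_N$. Call a function $\Lambda$ *exceptional* if, near $0$,

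$$\Lambda'(z)=\Lambda'(0)+\int\frac{z}{1-xz}\,\mu(dx)\tag{6}$$

for a finite, compactly supported measure $\mu\ge0$.

**Theorem 14.** (a) If $\varphi$ satisfies the conditions of Theorem 11 and $\varphi^*$ is not exceptional, then

$$0<\liminf_{N\to\infty}c_N/N\le\limsup_{N\to\infty}c_N/N<\infty .$$

(b) If $f$ is a log-concave density whose cumulant function is not exceptional, then there is $C_f<\infty$ with

$$\lfloor m/C\rfloor\le\operatorname{ord}(f^{*m})\le C_f\,m\qquad\text{for all }m .$$

(c) A law with an exceptional cumulant function is infinitely divisible. If in addition $\Theta=\mathbb R$, it is Gaussian.

**Remark 15.** The linear rate in Theorem 7 is thus the true one for every non-Gaussian log-concave density with all exponential moments. For compactly supported densities, the upper bound in (b) can also be derived from the zero-free strips of Schoenberg [21].

The exceptional laws are extended generalized gamma convolutions (cf. Bondesson [22]). They include the laws of [7], [8], [9], for which one multiplier serves in all dimensions. For the other exceptional laws in $\mathcal C$ we prove only $c_N=O(N)$. We have not tried to optimize $C$.

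## VI. Bare simulation of the von Neumann divergence with unit-trace side constraint

By Table 1, i.i.d. weights do not produce the von Neumann divergence. Its *second* argument can nevertheless be handled with independent weights that are not identically distributed. This is the argument minimized in, for example, the relative entropy of entanglement.

Let $P$ be a positive definite density matrix, and let $G_0,G_1,\dots$ be independent standard complex Gaussian vectors, so that $\mathbb E\,G_kG_k^*=I$. Put

$$X_n:=\log P-\sum_{k=0}^\infty(nP+kI)^{-1/2}(G_kG_k^*-I)(nP+kI)^{-1/2},\qquad \xi_n:=\frac{e^{X_n}}{\operatorname{Tr}e^{X_n}} .$$

The series converges almost surely and in $L^2$, for every $n\ge1$ and every $N$.

**Theorem 16.** For every Borel set $\Omega$ of density matrices with $cl(\Omega)=cl(int(\Omega))$ in the relative topology,

$$\inf_{Q\in\Omega}\operatorname{Tr}P(\log P-\log Q)=-\lim_{n\to\infty}\frac1n\log\Pi[\xi_n\in\Omega].$$

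When $P$ is a multiple of $I$, the matrix $X_n$ is one of those in [8]. The scheme is a matrix counterpart of the gamma weights in [1], [2].

## Appendix A. Proofs

We repeatedly use Andréief's identity

$$\int\det[f_i(x_j)]\det[h_l(x_j)]\,d\mu^{\otimes k}=k!\,\det\Big[\int f_ih_l\,d\mu\Big].$$

**Proof of Proposition 6.** (a) A log-concave density $f$ is light-tailed. Let $x_1,x_2$ be independent with density $f$, and put $S=(x_1+x_2)/2$ and $Y=(x_1-x_2)/2$. Given $S$, the density of $Y$ is proportional to $f(S+y)f(S-y)$, which is even and unimodal. By Khintchine's representation of unimodal laws, $(S,Y)$ has the law of $(S,RV)$, where $R\ge0$ and $V$ is uniform on $[-1,1]$ and independent of $(S,R)$.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$ and independent of $(S,R)$. Set

$$W=S\,I+R\begin{pmatrix}\omega_3&\omega_1-\mathrm i\omega_2\\ \omega_1+\mathrm i\omega_2&-\omega_3\end{pmatrix}.$$

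Unitary conjugation rotates $\omega$, and $\omega_3$ is uniform on $[-1,1]$. Hence $W$ is a complex $2$-lift, and $\operatorname{Re}W$ is a real one.

(b) If $Z$ has distinct eigenvalues $z_i$, the Harish-Chandra–Itzykson–Zuber formula [23] reads

$$\mathbb E\,e^{\operatorname{Tr}ZU\operatorname{diag}(x)U^*}=1!\cdots(N-1)!\ \frac{\det[e^{z_ix_j}]}{\Delta(z)\Delta(x)}.$$

Let $f_1,\dots,f_N$ be real functions that are integrable against $e^{\varepsilon|x|}$ for some $\varepsilon>0$. Give $x$ the signed density $\Delta(x)\det[f_l(x_j)]/(1!\cdots N!)$, and let $\mathfrak M$ be the resulting signed law of $U\operatorname{diag}(x)U^*$. By Andréief's identity, for $Z$ near $0$,

$$\int e^{\operatorname{Tr}ZX}\,\mathfrak M(dX)=\frac1{\Delta(z)}\det\Big[\int e^{z_ix}f_l(x)\,dx\Big]_{i,l}.\tag{7}$$

Take $f_l=g(\cdot-y_l)$ with $y_1<\dots<y_N$. Then (7) is a positive constant times

$$\det L(Z)\cdot\mathbb E\,e^{\operatorname{Tr}ZU\operatorname{diag}(y)U^*}.\tag{8}$$

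If $g$ is $PF_N$, then $\mathfrak M\ge0$, so (8) is the Laplace transform of a probability law. Letting $y\to0$, the continuity theorem for Laplace transforms gives a lift.

Conversely, let $W$ be a lift, independent of $U$. By uniqueness of Laplace transforms, $\mathfrak M$ is a positive multiple of the law of $W+U\operatorname{diag}(y)U^*$. Passing to the ordered spectrum gives $\det[g(x_j-y_l)]\ge0$ for almost all $x_1<\dots<x_N$, and for all of them by continuity. The corners of $W$ give the smaller determinants. ∎

**Proof of Proposition 9.** Write a real $2$-lift of $\zeta$ as

$$S\,I+R\begin{pmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{pmatrix},\qquad R\ge0 .$$

By invariance we may take $\psi$ uniform and independent of $(S,R)$. With $Y=R\cos\psi$, the variables $x_1=S+Y$ and $x_2=S-Y$ are independent with law $\zeta$. Let $\Pi'$ denote probability given $(S,R)$. If $R>0$, then under $\Pi'$ the variable $Y$ has density $1/(\pi\sqrt{R^2-y^2})$ on $]-R,R[$. Below, $C_1,C_2,\dots$ are absolute constants.

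*Step 1: tails.* We claim that on $\{|S|\ge4\}$,

$$\Pi'[\,|Y-S|\le2\,]\le3|S|\cdot\Pi'[\,|Y|\le2\,].\tag{9}$$

This is clear if $R\le2$. Otherwise $\Pi'[|Y|\le2]\ge4/(\pi R)$, and the right side of (9) exceeds $1$ when $R\le3|S|$. When $R>3|S|$, the interval $[S-2,S+2]$ lies in $[-R/2,R/2]$, so the left side is at most $8/(\sqrt3\,\pi R)$. This proves (9).

Put $\tau(t):=\mathbb E[\,|x_1|;\,|x_1|>t\,]\le1/t$. For $t\ge4$, multiply (9) by $|S|\mathbf 1_{\{|S|>t\}}$ and take expectations. We use two observations.

- If $|x_1|>2t+2$ and $|x_2|\le2$, then $|S|>t$ and $|S|\ge|x_1|/4$. Moreover, $\Pi[|x_2|\le2]\ge3/4$.
- If $|S|>t$ and $|Y|\le2$, then $|x_1|,|x_2|>t-2$ and $S^2\le4|x_1x_2|$.

They give $\frac3{16}\tau(2t+2)\le12\,\tau(t-2)^2$, that is,

$$64\,\tau(2v+6)\le(64\,\tau(v))^2\qquad\text{for }v\ge2 .$$

With $v_j=2^j(64e+6)-6$, induction yields $64\,\tau(v_j)\le\exp(-2^j)$. Hence $\int e^{\delta|x|}d\zeta\le B$ with absolute $\delta$ and $B$.

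Consequently the characteristic function $\chi$ is holomorphic and satisfies $|\chi-1|\le1/2$ on a disc of absolute radius. Cauchy's estimates for $\log\chi$ give (R1) with $\nu=1$.

*Step 2: small intervals.* Every interval $J'$ of length $1$ satisfies $\zeta(\mathbb R\setminus J')\ge p$ for an absolute $p>0$. Indeed, let $x_0$ be its midpoint. If $|x_0|>3$, use Chebyshev's inequality. Otherwise use Step 1 and

$$1\le\mathbb E(x_1-x_0)^2\le\tfrac14+\big(\mathbb E(x_1-x_0)^4\cdot\zeta(\mathbb R\setminus J')\big)^{1/2}.$$

Now let $J$ be an interval of length $\varepsilon\le1/2$, concentric with $J'$. If $x_1\in J$ and $x_2\notin J'$, then $R\ge1/8$. The arcsine law gives $\Pi'[x_1\in J]\le\sqrt{\varepsilon/(2R)}$, so $p\,\zeta(J)\le2\sqrt\varepsilon$. It follows that, for all $\varepsilon>0$,

$$\Pi[R\le\varepsilon]\le\Pi[\,|x_1-x_2|\le2\varepsilon\,]\le C_1\sqrt\varepsilon.\tag{10}$$

*Step 3: decay.* In terms of the Bessel function $J_0$,

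$$|\chi(u)|^2=\mathbb E\,e^{2\mathrm iuY}=\mathbb E\,J_0(2uR).$$

Since $|J_0(y)|\le\min(1,|y|^{-1/2})$, taking $\varepsilon=|u|^{-1/2}$ in (10) gives $|\chi(u)|^2\le C_2|u|^{-1/4}$. By (R1), $|\chi(u)|\le e^{-u^2/4}$ for $|u|\le u_0$, with $u_0$ absolute. For $|u|\ge u_0$, taking $\varepsilon_0=(2C_1)^{-2}$ in (10) gives

$$|\chi(u)|^2\le\tfrac12+\tfrac12\sup_{y\ge2u_0\varepsilon_0}|J_0(y)|<1 .$$

These three bounds imply (R2) with $\nu=1$ and an absolute $\alpha$. ∎

**Proof of Proposition 10.** Put

$$A:=32M,\qquad r:=\min\{r_0/5,\ 1/(32A)\}.$$

We take $C_0\ge\max(r^{-3},1/\alpha)$ and enlarge it in Step 4. By (R2) the integral converges absolutely, and the substitution $u\mapsto-u$ shows that it is real. We extend $w$ to the disc $|z|<r_0$ by (R1). The symmetry of $w$ gives $E(-\bar z)=\overline{E(z)}$.

*Step 1: curves and phases.* Let $\mathcal K$ be the set of even holomorphic functions $h$ on $|u|<4r$ which are real on the real axis and satisfy $|h|\le Ar^2$. It is convex, and by Montel's theorem it is compact for locally uniform convergence. Note that $|h|\le r/32$. For $h\in\mathcal K$ define

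$$\gamma(u)=u+\mathrm ih(u),\qquad h[u,v]=\frac{h(u)-h(v)}{u-v},\qquad G_h(u,v)=\arctan h[u,v],$$

$$b_h(u)=\frac{E(u+\mathrm ih(u))-E(-u+\mathrm ih(u))}{2\mathrm i}.$$

For $|u|<4r$ and $|v|\le2r$, the maximum principle in $u$ gives $|h[u,v]|\le Ar\le1/32$. In this range $G_h$ and $b_h$ are therefore holomorphic, with

$$|G_h(u,v)|\le2Ar\le1,\qquad |b_h(u)|\le125Mr^3.\tag{11}$$

The function $b_h$ is odd and equals $\operatorname{Im}E(\gamma(u))$ for real $u$. The function $G_h$ is symmetric and satisfies $G_h(-u,-v)=-G_h(u,v)$.

For real arguments we have $\gamma(u)-\gamma(v)=(u-v)(1+\mathrm ih[u,v])$ and $\gamma'(u)=1+\mathrm ih[u,u]$. Hence on $[-r,r]^k$ the function

$$F_h(u):=\prod_{i<j}(\gamma(u_j)-\gamma(u_i))^2\prod_jw(\gamma(u_j))\,\gamma'(u_j)$$

equals $|F_h|e^{\mathrm i\Phi}$, where

$$\Phi=\sum_{i,j=1}^kG_h(u_i,u_j)+\nu\sum_{j=1}^k\big(b_h(u_j)-u_jh(u_j)\big).\tag{12}$$

Let $\mathbb E_h$ be expectation under the probability density proportional to $|F_h|$ on $[-r,r]^k$, and put $\rho_h=\mathbb E_h\sum_j\delta_{u_j}$. This measure has mass $k$. It is symmetric because $\gamma(-u)=-\overline{\gamma(u)}$.

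*Step 2: choice of the curve.* Define

$$(\mathcal Th)(u):=\frac1u\Big(b_h(u)+\frac2\nu\int G_h(u,v)\,\rho_h(dv)\Big),\qquad |u|<4r .$$

The bracket is holomorphic, odd, and real on the real axis. By (11), its modulus is at most $125Mr^3+2k/\nu\le128Mr^3$. Schwarz's lemma gives $|\mathcal Th|\le32Mr^2$, so $\mathcal T$ maps $\mathcal K$ into itself.

If $h_n\to h$ in $\mathcal K$, then $F_{h_n}\to F_h$ uniformly, and so $\rho_{h_n}\to\rho_h$ in total variation. Thus $\mathcal Th_n\to\mathcal Th$ pointwise on $0<|u|<4r$, hence in $\mathcal K$. By the Schauder–Tychonoff theorem, $\mathcal T$ has a fixed point $h$, which we use from now on.

Put $\eta:=\sum_j\delta_{u_j}-\rho_h$. Then

$$\sum_{i,j}G_h(u_i,u_j)=\iint G_h\,d\eta\,d\eta+2\sum_j\int G_h(u_j,v)\,\rho_h(dv)-\iint G_h\,d\rho_h\,d\rho_h .$$

The last integral vanishes by symmetry. Because $\mathcal Th=h$, the middle term cancels the second sum in (12). Hence

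$$\Phi=\iint G_h\,d\eta\,d\eta.\tag{13}$$

*Step 3: the remaining phase is small.* Let $\mu_0=|w(z)|\,|dz|$ on the arc $\Gamma_0=\gamma([-r,r])$. Let $p_0,\dots,p_{k-1}$ be the orthonormal polynomials in $L^2(\mu_0)$, and let $\mathsf K$ be the projection onto their span, with kernel $K(z,z')=\sum_ip_i(z)\overline{p_i(z')}$.

Under $\mathbb E_h$ the points $z_j=\gamma(u_j)$ have density proportional to $|\Delta(z)|^2$ with respect to $\mu_0^{\otimes k}$. They therefore form a determinantal process with kernel $K$ (see e.g. [24]). Its one- and two-point functions give, for bounded complex $f$,

$$\operatorname{Var}\sum_jf(z_j)=\frac12\iint|f(z)-f(z')|^2|K(z,z')|^2\,d\mu_0\,d\mu_0=\sum_{i=0}^{k-1}\|(1-\mathsf K)(fp_i)\|^2 .$$

For $f(z)=z$ only the term $i=k-1$ remains, and it is at most $\sup_{\Gamma_0}|z|^2\le2r^2$. The function $(\operatorname{Re}z)^p$ is Lipschitz on $\Gamma_0$ with constant $pr^{p-1}$. Comparing the double integrals, we obtain

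$$\mathbb E_h\Big(\int u^p\,d\eta\Big)^2\le2p^2r^{2p},\qquad p\ge0 .$$

By (11) and Cauchy's estimates, $G_h(u,v)=\sum_{p,q}g_{pq}u^pv^q$ with $|g_{pq}|\le2Ar\,(2r)^{-p-q}$. So (13) and the Cauchy–Schwarz inequality give

$$\mathbb E_h|\Phi|\le4Ar\sum_{p,q\ge1}pq\,2^{-p-q}=16Ar\le\tfrac12 .$$

Writing $\mathcal Z(\mu):=\int|\Delta|^2d\mu^{\otimes k}$, we conclude that

$$\operatorname{Re}\int_{\Gamma_0^k}\Delta(z)^2\prod_jw(z_j)\,dz_j=\mathcal Z(\mu_0)\,\mathbb E_h\cos\Phi\ \ge\ \tfrac12\mathcal Z(\mu_0).\tag{14}$$

*Step 4: the rest of the contour.* Let $\Gamma_1$ consist of the real half-lines $|u|\ge r$ and the vertical segments joining $\pm r$ to $\gamma(\pm r)$. Put $\mu_1=|w|\,|dz|$ on $\Gamma_1$. By Cauchy's theorem, each variable in $I_k(w)$ may be integrated over $\Gamma_0\cup\Gamma_1$. The part outside $\Gamma_0^k$ has modulus at most $\mathcal Z(\mu_0+\mu_1)-\mathcal Z(\mu_0)$. By Andréief's identity,

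$$\frac{\mathcal Z(\mu_0+\mu_1)}{\mathcal Z(\mu_0)}=\det\Big[\delta_{il}+\int p_i\bar p_l\,d\mu_1\Big]\le\exp\int K(z,z)\,d\mu_1 .\tag{15}$$

On the vertical segments, (R1) gives $|w|\le e^{-\nu r^2/4}$. Together with (R2), this yields $\beta=\beta(r,\alpha)>0$ such that

$$|w(z)|\le(2+|z|)^{-\beta\nu}\qquad\text{on }\Gamma_1 .$$

On $\Gamma_0$ we have $|E(\gamma)|\le|\gamma|^2/2$, and thus $|w(\gamma(u))|\ge e^{-\nu u^2}$.

Put $s:=\min(r,\sqrt{\beta/6})$. For $t\in[0,s/k]$, consider the nodes $\gamma(t+js/k)$, $0\le j<k$. Since $|\gamma(u)-\gamma(v)|\ge|u-v|$, their Lagrange basis polynomials $\ell_j$ satisfy

$$\sum_j|\ell_j(z)|\le\Big(\frac{k(2+|z|)}{s}\Big)^{k-1}\frac{2^{k-1}}{(k-1)!}\le\Big(\frac{2e(2+|z|)}s\Big)^{k-1}.$$

Interpolate a polynomial $p$ of degree less than $k$ at these nodes, and average over $t$. This gives

$$|p(z)|^2\le\Big(\frac{2e(2+|z|)}s\Big)^{2k-2}\frac ks\int_0^s|p(\gamma(u))|^2du\le e^{\nu s^2}\Big(\frac{12(2+|z|)}s\Big)^{2k}\|p\|_{L^2(\mu_0)}^2 .$$

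Now $K(z,z)$ is the supremum of $|p(z)|^2$ over such $p$ of norm one. Also $\int_{\Gamma_1}(2+|z|)^{-2}|dz|\le2$. If $\beta\nu/2\ge2k+2$, it follows that

$$\int K(z,z)\,d\mu_1\le2\,e^{\nu s^2}(12/s)^{2k}\,2^{-\beta\nu/2}\le2\,(12/s)^{2k}e^{-\beta\nu/6}.$$

Choose $C_0$, depending only on $r_0,M,\alpha$, so large that $\nu\ge C_0k$ implies $\beta\nu/2\ge2k+2$ and makes the last bound at most $1/4$. Then (14) and (15) yield

$$I_k(w)\ge\mathcal Z(\mu_0)\big(\tfrac12-(e^{1/4}-1)\big)>0 .\qquad\blacksquare$$

**Proof of Theorem 7.** Take the constants of Proposition 9, and let $C=\max(C_0,2/\alpha)$. Let $L$, $\Lambda$ and $\Theta=\bigcap_i\Theta_i$ belong to the convolution, and let $J$ be the interior of the convex hull of its support.

*Step 1: $\Lambda'(\Theta)=J$.* Apply Proposition 9 to the standardized tilt of $\zeta_i$ by $\theta$. It shows that

$$\Lambda_i''(\theta)\ge\delta^2/\operatorname{dist}(\theta,\partial\Theta_i)^2 .$$

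Hence $\Lambda'$ is unbounded at any finite endpoint of $\Theta$. At an infinite endpoint of $\Theta$, the tilted mean $\Lambda'$ tends to the corresponding endpoint of $J$.

*Step 2: regularity.* Fix $\theta\in\Theta$. Put $\sigma_i^2=\Lambda_i''(\theta)$, $\sigma=\max_i\sigma_i$ and $t_i=\sigma_i/\sigma\le1$, so that $\sum_it_i^2=\nu(\theta)$. Let $\chi_i$ be the characteristic function of the standardized tilt of $\zeta_i$, and set

$$w(u):=\prod_i\chi_i(t_iu).$$

Since $t_i^3\le t_i^2$ and $1+t_i^2u^2\ge(1+u^2)^{t_i^2}$, the function $w$ is $\nu(\theta)$-regular. Moreover,

$$L(\theta+\mathrm iv)=L(\theta)\,e^{\mathrm iv\Lambda'(\theta)}\,w(\sigma v).$$

As $2\alpha\nu(\theta)\ge2N+2$, Fourier inversion gives a density $g\in C^{2N}(\mathbb R)$ with

$$g^{(j)}(x)=\frac1{2\pi}\int(-\theta-\mathrm iv)^j\,L(\theta+\mathrm iv)\,e^{-(\theta+\mathrm iv)x}\,dv,\qquad j\le2N.\tag{16}$$

In particular, $e^{\theta x}g^{(j)}(x)$ is bounded for every $\theta\in\Theta$. All these derivatives vanish outside $J$.

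*Step 3: Wronskians.* Put $f_l=(-1)^{l-1}g^{(l-1)}$. For $x\in J$, choose $\theta$ with $\Lambda'(\theta)=x$. By (16) and Andréief's identity, the Wronskian of $f_1,\dots,f_k$ at $x$ is

$$\det\big[(-1)^lg^{(l+j)}(x)\big]_{l,j=0}^{k-1}=\frac1{k!}\Big(\frac{L(\theta)e^{-\theta x}}{2\pi}\Big)^k\int_{\mathbb R^k}\Delta(v)^2\prod_jw(\sigma v_j)\,dv .$$

Here we used $\Delta(\theta+\mathrm iv)\,\Delta(-\theta-\mathrm iv)=\Delta(v)^2$. By Proposition 10 and (4), this Wronskian is positive for all $k\le N$.

Pólya's criterion [25, Chapter XI, Theorem 1.1] states that if the Wronskians of $f_1,\dots,f_k$ are positive on an interval for all $k\le N$, then $\det[f_l(x_j)]>0$ for all $x_1<\dots<x_N$ in that interval. If some $x_j\notin J$, the determinant is zero. Since (5) is symmetric in $x$, it is nonnegative on $\mathbb R^N$.

*Step 4: conclusion.* Integration by parts gives $\int e^{zx}f_l(x)\,dx=z^{l-1}L(z)$ for $z\in\Theta$. So the right side of (7) equals $\det L(Z)$. Letting $Z\to0$ shows that (5) has mass one, and thus (5) defines a complex $N$-lift. By Proposition 6(b), $g$ is $PF_N$. The last assertion of the theorem follows from Proposition 6(a). ∎

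**Proof of Theorem 11.** The implication 3 ⇒ 1 is immediate.

1 ⇒ 2. Cumulant functions are convex and lower semicontinuous, so they equal their biconjugates. By (2), the weight in Condition 2 therefore has the cumulant function

$$Z\mapsto c\operatorname{Tr}\varphi^*\big(\varphi'(P)+Z/c\big)-c\operatorname{Tr}\varphi^*\big(\varphi'(P)\big).\tag{17}$$

This is finite near $Z=-c\,\varphi'(P)$. Tilting by that matrix gives a light-tailed random matrix with cumulant function $c\operatorname{Tr}\varphi^*(Z/c)$. It is an $N$-lift of the law $\zeta$ of its $(1,1)$ entry. The law $\zeta$ has Cramér transform $c\varphi$, and so is non-degenerate.

The real part of a $2\times2$ corner shows that $\zeta\in\mathcal C$. For $m\ge2C$, the first two Wronskians in the preceding proof show that the density $g$ of $\zeta^{*m}$ satisfies $g>0$ and $(g')^2>g\,g''$ on $J$, while $g=0$ elsewhere. So the average of $m$ independent copies of $\zeta$ has a log-concave density. Its Cramér transform is $mc\varphi$.

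2 ⇒ 3. Let $\Lambda$ be the cumulant function of the log-concave density, so that $\Lambda^*=c_0\varphi$. Let $m\ge CN$ and $c=mc_0$. Theorem 7 provides a lift of the $m$-fold convolution over either field. Divided by $m$, it has the cumulant function $m\operatorname{Tr}\Lambda(Z/m)=c\operatorname{Tr}\varphi^*(Z/c)$.

By Step 1 of the preceding proof, $\Lambda':\Theta\to\,]a,b[$ is a diffeomorphism, with inverse $c_0\varphi'$. The tilt by $c\,\varphi'(P)$ is therefore well defined and light-tailed. Its cumulant function is (17), whose conjugate is $c\,D_\varphi(\cdot,P)$. ∎

**Proof of Corollary 12.** (a) A law with a density has no atoms, so its Cramér transform is infinite at any finite endpoint of $]a,b[$. By lower semicontinuity, $\varphi$ and hence $D_\varphi(\cdot,P)$ are continuous with values in $[0,\infty]$. The infima over $int(\Omega)$, $\Omega$ and $cl(\Omega)$ thus coincide, and Cramér's theorem gives the claim.

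(b) At $t=\Lambda'(\theta)$ we have $c_0\varphi''=1/\Lambda''$ and $c_0\varphi'''=-\Lambda'''/(\Lambda'')^3$. The ratio in question is therefore $\sqrt{c_0}\,|\Lambda'''|/(\Lambda'')^{3/2}$. Up to the factor $\sqrt{c_0}$, this is the modulus of the third moment of a standardized tilt, which is bounded by Proposition 9. ∎

**Proof of Theorem 14.** We first prove the following claim. Let $\Lambda(z)=\sum_{l\ge1}\kappa_lz^l/l!$ be analytic near $0$. Suppose that $c\operatorname{Tr}\Lambda(Z)$ is, near $0$, the cumulant function of a random $X\in\mathbb H_N^{\mathbb C}$, along a sequence with $N\to\infty$ and $c/N\to0$. Then $\Lambda$ is exceptional.

We use the usual expansion of matrix moments over permutations. Differentiating $\operatorname{Tr}Z^l$ shows that the joint cumulant of $X_{p_1q_1},\dots,X_{p_lq_l}$ equals $c\kappa_l/(l-1)!$ times the number of $l$-cycles $\sigma$ with $p_i=q_{\sigma(i)}$ for all $i$. Let $\pi=(1\,2\cdots j)$, and let $\#$ count cycles. The moment–cumulant formula gives

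$$\mathbb E\operatorname{Tr}X^j=\sum_{\sigma\in S_j}c^{\#\sigma}N^{\#(\pi\sigma)}\prod_{\text{cycles }\mathfrak b\text{ of }\sigma}\frac{\kappa_{|\mathfrak b|}}{(|\mathfrak b|-1)!}.$$

The triangle inequality for the transposition length gives $\#\sigma+\#(\pi\sigma)\le j+1$. After division by $cN^j$, the terms with $\#\sigma\ge2$ therefore vanish in the limit. Among those with $\#\sigma=1$, only $\sigma=\pi^{-1}$ survives. Hence

$$\mathbb E\operatorname{Tr}X^j/(cN^j)\to\kappa_j/(j-1)!\,.$$

Let $\lambda_i$ be the eigenvalues of $X$. The $j$-th moment of the nonnegative measure $c^{-1}\mathbb E\sum_i(\lambda_i/N)^2\delta_{\lambda_i/N}$ then tends to $\kappa_{j+2}/(j+1)!$. A weak limit point $\mu$ has these limits as its moments. They grow at most geometrically, so $\mu$ has compact support. Summing the power series of $\Lambda'$ gives (6) and proves the claim.

(a) The upper bound is contained in Theorem 11. If $c$ is admissible, then untilting as in (17) and multiplying by $c$ gives a random matrix with cumulant function $c\operatorname{Tr}\varphi^*(Z)$. For $\mathbb F=\mathbb C$, the claim now gives the lower bound.

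For $\mathbb F=\mathbb R$, pass to a corner of even size and restrict the cumulant function to the matrices

$$\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix},\qquad Z\in\mathbb H^{\mathbb C}_{\lfloor N/2\rfloor}.$$

These have the eigenvalues of $Z$, each counted twice. So the claim applies with $2c$ and $\lfloor N/2\rfloor$.

(b) The lower bound is Theorem 7. If $\operatorname{ord}(f^{*m})/m$ were unbounded, Proposition 6(b) would supply matrices as in the claim, with $c=m$.

(c) Integrating (6) gives

$$\Lambda(z)=\Lambda'(0)z+\int x^{-2}\big(-\log(1-xz)-xz\big)\,\mu(dx),$$

where the integrand is $z^2/2$ at $x=0$. For finitely supported $\mu$, this is the cumulant function of a shifted linear combination of independent gamma and Gaussian variables. By approximation, $\Lambda/j$ is a cumulant function near $0$ for every $j\in\mathbb N$. So the law is infinitely divisible.

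If $\Theta=\mathbb R$, then $\Lambda'$ is real-analytic on $\mathbb R$. By analytic continuation, the right side of (6) extends holomorphically from the upper half-plane across the real line, with real values there. Stieltjes inversion shows that $\mu$ is concentrated at $0$. Hence $\Lambda$ is quadratic. ∎

**Proof of Theorem 16.** For Hermitian $T$, the expectation $\mathbb E\,e^{-G^*TG}$ equals $\det(I+T)^{-1}$ if $I+T$ is positive definite, and is infinite otherwise. If $P+Z$ is not positive definite, the term $k=0$ therefore makes $\mathbb E\,e^{n\operatorname{Tr}ZX_n}$ infinite. If it is positive definite, then

$$\frac1n\log\mathbb E\,e^{n\operatorname{Tr}ZX_n}=\operatorname{Tr}Z\log P+\frac1n\sum_{k\ge0}H(k/n),$$

where

$$H(s)=\operatorname{Tr}Z(P+sI)^{-1}-\log\det(P+Z+sI)+\log\det(P+sI).$$

The function $H$ is continuous on $[0,\infty[$ and is $O(s^{-2})$ at infinity. Passing from finite to infinite sums is justified by uniform integrability, because $(1+\varepsilon)Z$ lies in the same domain for small $\varepsilon>0$.

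The Riemann sums converge to $\int_0^\infty H(s)\,ds$. Evaluating this integral gives the limiting cumulant function

$$\Lambda_\infty(Z)=\operatorname{Tr}\big[(P+Z)\log(P+Z)-P\log P-Z\big].$$

Its domain is open and contains $0$, and its gradient $\log(P+Z)$ ranges over all of $\mathbb H_N^{\mathbb C}$. Hence every point is exposed, with an exposing hyperplane in that domain [17, Lemma 2.3.9]. The Gärtner–Ellis theorem [17, Theorem 2.3.6] now gives a large deviation principle for $X_n$, with good rate function

$$\Lambda_\infty^*(X)=\operatorname{Tr}\big[e^X-P+P(\log P-X)\big].$$

The preimages of a positive definite density matrix $Q$ under $X\mapsto e^X/\operatorname{Tr}e^X$ are the matrices $\log Q+tI$, $t\in\mathbb R$. Their rate is

$$e^t-1-t+\operatorname{Tr}P(\log P-\log Q),$$

which is smallest at $t=0$. Singular $Q$ have no preimage, and their divergence is infinite.

By the contraction principle [17, Theorem 4.2.1], $\xi_n$ has the rate function $Q\mapsto\operatorname{Tr}P(\log P-\log Q)$. This function is continuous with values in $[0,\infty]$, so the upper and lower large deviation bounds agree on $\Omega$. ∎
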